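\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ht}{\widetilde{H}^{\frac{\alpha}{2}}(\Omega)}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\step}[1]{\par\smallskip\noindent$\underline{Step\ #1.}$\ }
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Nested supports of sparse optimal controls]{Nested supports of sparse optimal controls with integral fractional Laplacian: the threshold $\alpha=2/3$ on convex domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

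\begin{abstract}
We study box-constrained optimal control of the integral fractional Laplacian $(-\Delta)^{\alpha/2}$, $0<\alpha<2$, with an $L^1$ cost of weight $\beta$ and an $L^2$ cost of weight $\gamma$. We ask whether the support of the optimal control moves monotonically with these weights. On a bounded convex domain, the support shrinks as $\beta$ increases, for all data and all $\gamma\ge0$, if and only if $\alpha\le\frac23$. On a bounded Lipschitz domain, the supports of nonnegative optimal controls shrink as $\gamma>0$ decreases, for all data, if and only if $\alpha\le1$. Above these orders there are counterexamples for every sufficiently small $\gamma>0$. The first result rests on the fact, proved here, that the square of the operator generates a sub-Markovian semigroup on a bounded convex domain exactly when $\alpha\le\frac23$. We derive this from a sharp Gaussian inequality for convex sets. For $\alpha\le\frac23$, convex polytopes and bounded data, we also obtain a maximum norm a posteriori bound for the adjoint state. Its constant is independent of $\beta$ and $\gamma$, and it encloses the support of the control from both sides.
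\end{abstract}

\subjclass[2020]{49K20, 35R11, 35B50, 52A40, 65N15}
\keywords{sparse control; fractional Laplacian; support monotonicity; maximum principle; a posteriori error estimate}
\maketitle

\section{Introduction}

This paper concerns the way in which the support of a sparse optimal control responds to a change of the weights in the cost functional. Let $\Omega\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain, let $\Omega^c=\R^d\setminus\overline\Omega$, and let $0<\alpha<2$. The problem is
\begin{equation}\label{object}
\min_{u\in U_{ad}}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2+\beta\|u\|_{L^1(\Omega)}
\end{equation}
subject to
\begin{equation}\label{state}
(-\Delta)^{\frac\alpha2}y=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ in }\Omega^c,
\end{equation}
where
\[
U_{ad}=\{v\in L^2(\Omega):\ a\le v\le b\}.
\]
The \emph{data} are $f,y_d\in L^2(\Omega)$ and the real numbers $a<0<b$. The weights satisfy $\beta>0$ and $\gamma\ge0$. We denote the optimal control by $u_{\beta,\gamma}$. By its \emph{support} we mean the set $\{u_{\beta,\gamma}\ne0\}$, up to null sets.

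The $L^1$ term is used to decide where control devices should be placed, and $\beta$ is raised until the support is small enough. The norm $\|u_{\beta,\gamma}\|_{L^1(\Omega)}$ is nonincreasing in $\beta$, but this does not tell us that a location which has been switched off stays off. We therefore ask: \emph{for which orders $\alpha$ are the supports nested?}

For local elliptic equations, sparse controls were analyzed by Stadler \cite{Sta}, who showed that the control vanishes for large $\beta$. Wachsmuth and Wachsmuth \cite{WW} studied the dependence on the weights, and obtained rates as $\gamma\to0$ under an assumption on the measure of level sets of the adjoint state. Semilinear equations were treated in \cite{CHW}. Problem \eqref{object}--\eqref{state} with $\gamma>0$ is that of Wang, Wang and Zhou \cite{WWZ}, who analyzed an adaptive method based on the estimator of \cite{FMP}. A priori bounds for a semilinear version are given in \cite{BFOQ}. Our question is prompted by the experiments in \cite[Section 6]{WWZ}. There the computed controls are reported to become sparser as $\gamma$ decreases, for $\alpha=0.5$ and for $\alpha=1.5$.

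In finite dimensions, monotonicity in $\beta$ is a known topic. For the lasso with design matrix $X$, it holds under the positive cone condition of \cite{EHJT}, and more generally when $(X^TX)^{-1}$ is diagonally dominant \cite{Duan,TT}. The latter condition also implies that the dual variable has slope at most one in $\beta$ \cite[Section 4.2]{Strong}. In our problem, $(X^TX)^{-1}$ corresponds to $A^2$, where $A$ is the operator in \eqref{state}.

To our knowledge, it has not been determined when $A^2$ has the analogous property, or when the supports in \eqref{object}--\eqref{state} are nested. Our results are as follows.

$\bullet$ Let $\Omega$ be convex and $\alpha\le\frac23$. Then, for all data and all $\gamma\ge0$, the positive and negative parts of $u_{\beta,\gamma}$ are pointwise nonincreasing in $\beta$. If $\alpha>\frac23$, then on every bounded Lipschitz domain and for every small $\gamma>0$ there is a target for which raising $\beta$ switches the control on at a new location (Theorem \ref{thm:beta}). Convexity cannot be omitted (Example \ref{ex:shell}).

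$\bullet$ Let $\alpha\le1$. Then, on every bounded Lipschitz domain, the supports of nonnegative optimal controls shrink as $\gamma>0$ decreases. For $\alpha>1$ this fails on every such domain, for suitable targets and small $\gamma$ (Theorem \ref{thm:gamma}). The positive result covers the experiment with $\alpha=0.5$ in \cite[Example 6.2]{WWZ}.

$\bullet$ Let $\Omega$ be convex and $\alpha\le\frac23$. Then the adjoint state is Lipschitz continuous in $(\beta,\gamma)$ in the maximum norm, up to $\gamma=0$, with explicit constants and with no assumption on level sets (Theorem \ref{thm:beta}). If moreover $\Omega$ is a polytope and $f,y_d$ are bounded, it obeys a maximum norm a posteriori bound that is uniform in $\beta$ and $\gamma$ (Theorem \ref{thm:post}).

The passage from diagonal dominance to monotonicity is the idea of \cite{Duan,TT,Strong}. We use it in the form of the maximum principles of potential theory \cite{Lan}. The main new step is to decide when $A^2$ satisfies these principles. The operator $A^2$ is not the integral fractional Laplacian of order $2\alpha$, since it contains an additional interaction through $\Omega^c$. This interaction has the right sign for a comparison principle, but it works against diagonal dominance. We show that, among convex sets, it is relatively strongest for half-spaces (Theorem \ref{thm:convex}). The resulting condition is $2\cos\frac{\pi\alpha}{2}\ge1$.

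As for error estimation, the energy norm bound of \cite{WWZ} is proved on meshes that are fine enough in relation to $\gamma$. For local equations, maximum norm estimators for control problems appear in \cite{AORS}, and the influence of $\gamma$ on a posteriori bounds is studied in \cite{GKVW}. For maximum norm stability of the fractional Ritz projection see \cite{LW}. Our bound needs no fineness condition and includes $\gamma=0$.

Section 2 collects notation and standard facts. Section 3 contains the optimality conditions and the construction behind the counterexamples. The inequality for convex sets is proved in Section 4. In Section 5 we establish the maximum principles and the two monotonicity theorems. Section 6 gives the a posteriori estimate, and Section 7 discusses two examples.

\section{Preliminaries}

Functions on $\Omega$ are extended by zero. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_\infty$ for the norm of $L^\infty(\Omega)$, and $v^\pm=\max\{\pm v,0\}$. For $0<\sigma<2$ set
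\[
k_\sigma(z)=\frac{2^\sigma\Gamma(\frac{d+\sigma}{2})}{\pi^{d/2}|\Gamma(-\frac\sigma2)|}\,|z|^{-d-\sigma},\qquad
(-\Delta)^{\frac\sigma2}v(x)=\mathrm{p.v.}\int_{\R^d}(v(x)-v(z))k_\sigma(x-z)\,dz.
\]
This operator has symbol $|\xi|^\sigma$. We abbreviate $L=(-\Delta)^{\frac\alpha2}$. The one-dimensional marginal of the kernel is
\begin{equation}\label{marginal}
\int_{\R^{d-1}}k_\sigma(z_1,z')\,dz'=\sigma c_\sigma|z_1|^{-1-\sigma},\qquad c_\sigma=\frac{\Gamma(\sigma)}{\pi}\sin\frac{\pi\sigma}{2}.
\end{equation}

For an open set $D$ and $x\in D$, with $D^c=\R^d\setminus\overline D$, define
\[
\kappa_\sigma^D(x)=\int_{D^c}k_\sigma(x-z)\,dz,\qquad
I_\alpha^D(x)=\int_{D^c}k_\alpha(x-z)\int_Dk_\alpha(z-w)\,dw\,dz.
\]
If $\varphi\in C_c^\infty(\Omega)$, then $(-\Delta)^{\frac\sigma2}\varphi$ has integral zero over $\R^d$ and equals $-k_\sigma*\varphi$ outside $\supp\varphi$. Hence
\begin{equation}\label{killing}
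\int_\Omega(-\Delta)^{\frac\sigma2}\varphi=\int_\Omega\kappa_\sigma^\Omega\,\varphi.
\end{equation}

Let $\Ht=\{v\in H^{\frac\alpha2}(\R^d):v=0\text{ in }\Omega^c\}$, equipped with the form
\[
\fa(v,w)=\frac12\iint_{\R^d\times\R^d}(v(x)-v(z))(w(x)-w(z))k_\alpha(x-z)\,dx\,dz.
\]
Let $A$ be the associated positive definite self-adjoint operator in $L^2(\Omega)$, and put
\[
S=A^{-1},\qquad T=S^2.
\]
If $v\in H^\alpha(\R^d)$ vanishes in $\Omega^c$, then $v\in D(A)$ and $Av=(Lv)|_\Omega$. We use the following standard facts; see \cite{Bog,Lan}.

\begin{itemize}
\item[(P1)] The semigroup $e^{-tA}$ is sub-Markovian, that is, it preserves positivity and $e^{-tA}1\le1$. It is dominated by $e^{-tL}$. The operator $S$ preserves positivity, and it is bounded from $L^r(\Omega)$ to $L^{s}(\Omega)$ if $2\le r\le s\le\infty$ and $\frac1r-\frac1s<\frac\alpha d$. For $g\in L^\infty(\Omega)$, the function $Sg$ is continuous in $\Omega$.
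\item[(P2)] Let $\alpha<1$. Then $S$ has a kernel $G_\Omega$, and for $x\in\Omega$ we have $G_\Omega(x,\cdot)=U*(\delta_x-\omega_x)$ a.e.\ in $\R^d$. Here $U(z)=c\,|z|^{\alpha-d}$ is the Riesz kernel and the $\alpha$-harmonic measure $\omega_x$ is a probability measure.
\end{itemize}

For $0\le V\in L^\infty(\Omega)$ we set $R_V=(A^2+V)^{-1}$. In particular $R_\mu$ is defined for constants $\mu\ge0$. The operator $R_V$ is self-adjoint, and
\begin{equation}\label{resolvent}
z=R_Vg\iff z=T(g-Vz),\qquad\qquad T=R_V+R_VVT.
\end{equation}

\begin{lemma}\label{lem:cont}
Let $0\le V_n\le\Lambda$ and $|g_n|\le\Lambda$. Then the functions $R_{V_n}g_n$ are continuous in $\Omega$ and bounded uniformly in $n$. If $V_n\to V$ and $g_n\to g$ a.e., then $R_{V_n}g_n\to R_Vg$ uniformly.
\end{lemma}

\begin{proof}
Choose $2=r_0<\dots<r_m<r_{m+1}=\infty$ with $\frac1{r_i}-\frac1{r_{i+1}}<\frac\alpha d$. Let $z=R_Vg$ with $0\le V\le\Lambda$ and $g$ bounded. We have $\|z\|\le\|T\|\|g\|$. Applying (P1) repeatedly to $z=T(g-Vz)$ shows that $z$ is continuous and that $\|z\|_\infty\le C\|g\|_{L^{r_m}(\Omega)}$, with $C=C(\Lambda,\Omega,\alpha)$. The convergence follows from
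\[
R_{V_n}g_n-R_Vg=R_{V_n}\bigl(g_n-g+(V-V_n)R_Vg\bigr)
\]
and dominated convergence in $L^{r_m}(\Omega)$.
\end{proof}

\section{Optimal control problem}

Since $S$ is injective, the reduced cost functional is strictly convex even when $\gamma=0$. Thus \eqref{object}--\eqref{state} has a unique solution $u$, with state $y=S(f+u)$ and adjoint state $p=S(y-y_d)$. It is convenient to work with
\[
q=-p=Sy_d-T(f+u).
\]
Let $j(t)=\frac\gamma2t^2+\beta|t|$ for $t\in[a,b]$, and $j(t)=+\infty$ otherwise. By convex subdifferential calculus (cf.\ \cite{Sta,WW,WWZ}), a control $u$ is optimal if and only if
\begin{equation}\label{opt}
q(x)\in\partial j(u(x))\quad\text{for a.e. }x\in\Omega.
\end{equation}
For $\gamma>0$ this reads $u=\Phi_{\beta,\gamma}(q)$, where
\begin{equation}\label{Phi}
\Phi_{\beta,\gamma}(s)=\min\Bigl\{b,\frac{(s-\beta)^+}{\gamma}\Bigr\}-\min\Bigl\{-a,\frac{(-s-\beta)^+}{\gamma}\Bigr\}.
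\end{equation}
This function is nondecreasing and has Lipschitz constant $1/\gamma$.

\begin{lemma}\label{lem:two}
Let $(u_i,q_i)$, $i=1,2$, be optimal for the same data and the weights $(\beta_i,\gamma_i)$. Then $q_2-q_1=T(u_1-u_2)$. For a.e.\ $x$ and every $t\neq0$ with $u_2(x)<t<u_1(x)$, we have
\[
q_2(x)-q_1(x)\le(\beta_2-\beta_1)\sgn t+(\gamma_2-\gamma_1)t.
\]
\end{lemma}

\begin{proof}
The identity follows from the definition of $q$. By \eqref{opt} and the monotonicity of subdifferentials, $q_1(x)\ge\gamma_1t+\beta_1\sgn t$ and $q_2(x)\le\gamma_2t+\beta_2\sgn t$.
\end{proof}

The next lemma turns the failure of a maximum principle into a control problem whose supports are not nested.

\begin{lemma}\label{lem:birth}
Fix $f,a,b,\beta$ and $\gamma>0$. Let $\mu=1/\gamma$ and $x_0\in\Omega$.
\begin{itemize}
\item[(a)] Suppose that $\mu(R_\mu1)(x_0)>1$. Then there is $y_d\in L^2(\Omega)$ with the following properties. The control $u_{\beta,\gamma}$ is nonnegative and vanishes near $x_0$. For every small $\delta>0$, the control $u_{\beta+\delta,\gamma}$ is nonnegative and is positive near $x_0$.
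\item[(b)] Suppose that $(R_\mu\phi)(x_0)<0$ for some $0\le\phi\in C_c^\infty(\Omega\setminus\{x_0\})$. Then the same holds with $u_{\beta,\gamma-\delta}$ in place of $u_{\beta+\delta,\gamma}$.
\end{itemize}
\end{lemma}

\begin{proof}
\step1 Exhaust $\Omega\setminus\{x_0\}$ by an increasing sequence of finite unions of open balls whose closures lie in $\Omega\setminus\{x_0\}$. Let $E$ be a member of this sequence and put $V=\mu\one_E$. Take $0\le\chi\in C_c^\infty(\Omega)$ with $\{\chi>0\}=E$.

In case (a), Lemma \ref{lem:cont} allows us to choose $E$ so that $(R_VV)(x_0)>1$, and we set $v=\chi$. In case (b), we choose $E\supset\supp\phi$ so that $(R_V\phi)(x_0)<0$. We then set $v=\phi+\epsilon\chi$, with $\epsilon>0$ so small that $(R_Vv)(x_0)<0$. In both cases $\{v>0\}=E$. After multiplying $v$ by a positive constant, we may assume $\max v<b$.

\step2 Take $\rho\in C_c^\infty(\Omega)$ with $0\le\rho\le1$ and $\{\rho=1\}=\overline E\cup\{x_0\}$. Define
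\[
q=\beta\rho+\gamma v,\qquad y_d=S(f+v)+Aq.
\]
Then $q=Sy_d-T(f+v)$ and $\Phi_{\beta,\gamma}(q)=v$. Hence $u_{\beta,\gamma}=v$, which vanishes near $x_0$, and $q(x_0)=\beta$.

\step3 Let $\Phi_\delta,u_\delta,q_\delta$ correspond to the perturbed weights. Write
\[
u_\delta-v=V_\delta(q_\delta-q)-\delta g_\delta,\qquad
V_\delta=\frac{\Phi_\delta(q_\delta)-\Phi_\delta(q)}{q_\delta-q},\qquad
g_\delta=\frac{v-\Phi_\delta(q)}{\delta},
\]
with $V_\delta=V$ where $q_\delta=q$. For small $\delta$ we have $0\le V_\delta\le2\mu$. In case (a), $g_\delta=\min\{\mu,v/\delta\}\to V$. In case (b), $g_\delta=-v/(\gamma-\delta)\to-\mu v$. Both convergences are pointwise and bounded.

Since $q_\delta-q=-T(u_\delta-v)$, \eqref{resolvent} gives
\[
q_\delta-q=\delta R_{V_\delta}g_\delta.
\]
By Lemma \ref{lem:cont}, $q_\delta$ is continuous and $\|q_\delta-q\|_\infty\le C\delta$. As $q\ge0$, it follows that $u_\delta\ge0$ for small $\delta$.

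On $E$ we have $\beta<q<\beta+\gamma b$, and outside $\overline E\cup\{x_0\}$ we have $0\le q<\beta$. Since $|\partial E|=0$, we obtain $V_\delta\to V$ a.e. A second application of Lemma \ref{lem:cont} yields, for small $\delta$,
\begin{align*}
q_\delta(x_0)&=\beta+\delta\,(R_VV)(x_0)+o(\delta)>\beta+\delta&&\text{in case (a)},\\
q_\delta(x_0)&=\beta-\delta\mu\,(R_Vv)(x_0)+o(\delta)>\beta&&\text{in case (b)}.
\end{align*}
By \eqref{Phi}, $u_\delta$ is positive near $x_0$.
\end{proof}

\section{A sharp inequality for convex sets}

In this section we compare $I_\alpha^D$ with $\kappa_{2\alpha}^D$ for convex $D$. We write the kernels as mixtures of Gaussian densities, which reduces the comparison to an inequality for Gaussian moments.

\subsection{A Gaussian moment inequality}
Let $Z$ be a standard Gaussian vector in $\R^d$, with density $\mathsf g$. For $\nu>-1$ and $t\ge0$ put
\[
m_\nu(t)=\int_0^\infty s^\nu e^{-(s+t)^2/2}\,ds.
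\]
For $\nu>0$, integration by parts gives
\begin{equation}\label{mrec}
-m_\nu'(t)=m_{\nu+1}(t)+t\,m_\nu(t)=\nu\,m_{\nu-1}(t).
\end{equation}
As in Stein's method \cite{Stein}, we first solve an ordinary differential equation adapted to the extremal case. What we need is the monotonicity of its solution.

\begin{lemma}\label{lem:zeta}
Let $\nu>0$, $t\ge0$ and $c=m_{\nu-1}(t)/m_\nu(t)$. There is a positive nonincreasing function $\zeta\in C^\infty([0,\infty))$ such that
\begin{equation}\label{ode}
s\zeta'(s)+\bigl(\nu-s(s+t)\bigr)\zeta(s)=1-cs.
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
\zeta(s)=s^{-\nu}e^{(s+t)^2/2}\int_0^s(1-c\tau)\tau^{\nu-1}e^{-(\tau+t)^2/2}\,d\tau.
\]
This function solves \eqref{ode}. The substitution $\tau=s\tau'$ shows that it is smooth on $[0,\infty)$, with $\zeta(0)=1/\nu$. The integrand changes sign once, from positive to negative, and its integral over $(0,\infty)$ is zero by the choice of $c$. Hence $\zeta>0$. Replacing $\int_0^s$ by $-\int_s^\infty$ gives
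\[
\zeta(s)\le c\int_0^\infty(1+\tau/s)^\nu e^{-s\tau}\,d\tau\longrightarrow0\qquad(s\to\infty).
\]
Differentiating \eqref{ode}, we find
\begin{equation}\label{ode2}
s\zeta''+\bigl(1+\nu-s(s+t)\bigr)\zeta'=(2s+t)\zeta-c.
\end{equation}
Thus $(1+\nu)\zeta'(0)=t/\nu-c$, which is negative by \eqref{mrec}.

Suppose that $(s_1,s_2)$ is a connected component of $\{\zeta'>0\}$. Then $s_1>0$. Also $s_2<\infty$, because $\zeta$ is positive and tends to zero. At both endpoints $\zeta'=0$, and $\zeta''(s_1)\ge0\ge\zeta''(s_2)$. By \eqref{ode2},
\[
(2s_1+t)\zeta(s_1)\ge c\ge(2s_2+t)\zeta(s_2).
\]
This is impossible, since $(2s+t)\zeta(s)$ is strictly increasing on $[s_1,s_2]$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $W\subset\R^d$ be compact with $0\in W$, and let $N_t(z)=\max_{w\in W}(z\cdot w-t|w|)$. Then, for all $\nu>0$ and $t\ge0$,
\[
\E\,N_t(Z)^\nu\ \ge\ \frac{m_\nu(t)}{m_\nu(0)}\ \E\,N_0(Z)^\nu.
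\]
Equality holds if $W$ is a segment with an endpoint at the origin.
\end{lemma}

\begin{proof}
For $W=[0,w]$ we have $\E N_t(Z)^\nu=|w|^\nu m_\nu(t)/\sqrt{2\pi}$, which gives the last assertion. For the inequality, monotone convergence allows us to assume that $W=\{w_0,\dots,w_n\}$ is finite, with distinct points and $w_0=0$. For $i\ge1$ write $w_i=r_ie_i$ with $r_i>0$ and $|e_i|=1$.

\step1 Fix $t$, put $N=N_t$, and take $c$ and $\zeta$ from Lemma \ref{lem:zeta}. Let $P_i$ be the open polyhedron, possibly empty, on which $w_i$ is the only maximizer in the definition of $N$. These polyhedra cover $\R^d$ up to finitely many hyperplanes. Define a vector field $X$ by $X=0$ on $P_0$ and
\[
X=\mathsf g\,N^\nu\,\zeta(N/r_i)\,e_i\quad\text{on }P_i,\quad i\ge1.
\]
On $P_i$, the function $s=N/r_i=z\cdot e_i-t$ is positive. Its derivative in the direction $e_i$ is $1$, and that of $\mathsf g$ is $-(s+t)\mathsf g$. Hence \eqref{ode} yields
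\[
\operatorname{div}X=\mathsf g\,r_i^\nu s^{\nu-1}(1-cs)=\mathsf g\,(r_iN^{\nu-1}-cN^\nu)\quad\text{on }P_i.
\]
This function is integrable because $\nu>0$. Moreover, $X|_{P_i}$ extends continuously to $\overline{P_i}$ and has Gaussian decay. The divergence theorem therefore applies on each $P_i$.

\step2 There is no flux through a facet on which $N=0$. Consider a facet shared by $P_i$ and $P_j$ with $i,j\ge1$. The outer normal of $P_i$ is $(w_j-w_i)/|w_j-w_i|$. With $\zeta_i=\zeta(N/r_i)$, the two outward flux densities add up to
\[
-\frac{\mathsf g\,N^\nu}{|w_i-w_j|}\,(\zeta_ie_i-\zeta_je_j)\cdot(w_i-w_j).
\]
By Lemma \ref{lem:zeta}, the function $r\mapsto\zeta(N/r)$ is positive and nondecreasing. Consequently,
\[
(\zeta_ie_i-\zeta_je_j)\cdot(w_i-w_j)=(\zeta_i-\zeta_j)(r_i-r_j)+(1-e_i\cdot e_j)(\zeta_ir_j+\zeta_jr_i)\ge0.
\]
Summing over the polyhedra, we obtain
\begin{equation}\label{flux}
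\sum_{i\ge1}\int_{P_i}r_iN^{\nu-1}\mathsf g\,dz\le c\,\E N(Z)^\nu.
\end{equation}

\step3 For fixed $z$, the function $t\mapsto N_t(z)$ is piecewise affine and nonincreasing. Its slope is $-r_i$ when $z\in P_i$ with $i\ge1$, and $0$ when $z\in P_0$. By Tonelli's theorem, $M(t)=\E N_t(Z)^\nu$ is absolutely continuous, and for a.e.\ $t$ the left side of \eqref{flux} equals $-M'(t)/\nu$. Using \eqref{mrec}, we conclude that
\[
M'\ge-\nu\,\frac{m_{\nu-1}}{m_\nu}\,M=\frac{m_\nu'}{m_\nu}\,M\quad\text{a.e.}
\]
Thus $M/m_\nu$ is nondecreasing.
\end{proof}

\subsection{Extremality of half-spaces}

\begin{theorem}\label{thm:convex}
Let $0<\alpha<1$ and let $D\subsetneq\R^d$ be open and convex. Then
\[
I_\alpha^D(x)\le\frac{\kappa_{2\alpha}^D(x)}{4\cos^2\frac{\pi\alpha}{2}}\qquad\text{for all }x\in D,
\]
with equality if $D$ is a half-space.
\end{theorem}

\begin{proof}
\step1 We may take $x=0$. The polar set $W=\{w:\ w\cdot z\le1\text{ for all }z\in D\}$ is compact and contains $0$. Define $N_t$ as in Lemma \ref{lem:gauss}.

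Let $H_D$ be the support function of $D$, which is positive away from the origin. For $\lambda>0$ and $t\ge0$, we have $\dist(z,\lambda D)\le t$ if and only if $z\cdot\theta\le\lambda H_D(\theta)+t|\theta|$ for all $\theta$. Since $W=\{H_D\le1\}$, this means that
\begin{equation}\label{polar}
\dist(z,\lambda D)\le t\iff N_t(z)\le\lambda.
\end{equation}
By homogeneity, $k_\sigma(z)=b_\sigma\int_0^\infty\lambda^{d+\sigma-1}\mathsf g(\lambda z)\,d\lambda$ with a constant $b_\sigma=b_\sigma(d)>0$. Thus, for $F\ge0$,
\begin{equation}\label{mixture}
\int_{\R^d}F\,k_\sigma\,dz=b_\sigma\int_0^\infty\E F(Z/\lambda)\,\lambda^{\sigma-1}\,d\lambda.
\end{equation}
Taking $F=\one_{D^c}$ and $\sigma=2\alpha$, and using \eqref{polar} with $t=0$, we get
\begin{equation}\label{kappaN}
\kappa_{2\alpha}^D(0)=\frac{b_{2\alpha}}{2\alpha}\,\E N_0(Z)^{2\alpha}.
\end{equation}

\step2 For $z\in D^c$, the set $D$ lies in a half-space at distance $\dist(z,D)$ from $z$. By \eqref{marginal},
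\begin{equation}\label{ext}
\int_Dk_\alpha(z-w)\,dw\le c_\alpha\dist(z,D)^{-\alpha}.
\end{equation}
On the event $\{Z/\lambda\in D^c\}=\{N_0(Z)>\lambda\}$, \eqref{polar} gives
\[
\dist(Z/\lambda,D)^{-\alpha}=\alpha\lambda^\alpha\int_0^\infty\one_{\{N_t(Z)\le\lambda\}}\,t^{-1-\alpha}\,dt.
\]
We combine this with \eqref{mixture} and \eqref{ext}, and then apply Lemma \ref{lem:gauss} with $\nu=2\alpha$:
\begin{align*}
I_\alpha^D(0)&\le\alpha c_\alpha b_\alpha\int_0^\infty\!\!\int_0^\infty\mathbb P\bigl(N_t(Z)\le\lambda<N_0(Z)\bigr)\,\lambda^{2\alpha-1}\,d\lambda\ t^{-1-\alpha}\,dt\\
&=\frac{c_\alpha b_\alpha}{2}\int_0^\infty\E\bigl[N_0(Z)^{2\alpha}-N_t(Z)^{2\alpha}\bigr]\,t^{-1-\alpha}\,dt\\
&\le\frac{c_\alpha b_\alpha}{2}\,\E N_0(Z)^{2\alpha}\int_0^\infty\Bigl(1-\frac{m_{2\alpha}(t)}{m_{2\alpha}(0)}\Bigr)t^{-1-\alpha}\,dt.
\end{align*}
The last integral is finite because $\alpha<1$. By \eqref{kappaN}, we have $I_\alpha^D(0)\le K\kappa_{2\alpha}^D(0)$ with a constant $K$ independent of $D$. If $D$ is a half-space, then $W$ is a segment issuing from the origin, and both inequalities above are equalities.

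\step3 It remains to compute $K$ for $D=\{z_1<1\}$. By \eqref{marginal}, $\kappa_{2\alpha}^D(0)=c_{2\alpha}=\Gamma(2\alpha)\sin(\pi\alpha)/\pi$ and
\[
I_\alpha^D(0)=\alpha c_\alpha^2\int_0^\infty(1+t)^{-1-\alpha}t^{-\alpha}\,dt
=\alpha c_\alpha^2\,\frac{\Gamma(1-\alpha)\Gamma(2\alpha)}{\Gamma(1+\alpha)}
=\frac{\Gamma(2\alpha)\sin^2\frac{\pi\alpha}{2}}{\pi\sin\pi\alpha}.
\]
Therefore $K=\sin^2\frac{\pi\alpha}{2}/\sin^2\pi\alpha=1/(4\cos^2\frac{\pi\alpha}{2})$.
\end{proof}

\section{Maximum principles and monotonicity analysis}

\subsection{Maximum principles for $A^2$}
We first decide when the resolvents of $A^2$ preserve positivity. Part (b) below uses the change of sign of the kernel of the fractional Laplacian above order two, as in \cite{AJS}.

\begin{lemma}[Positivity]\label{lem:pos}
\leavevmode
\begin{itemize}
\item[(a)] If $\alpha\le1$, then $e^{-tA^2}$ and all the operators $R_V$, $0\le V\in L^\infty(\Omega)$, preserve positivity.
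\item[(b)] If $\alpha>1$, there are nonnegative $\phi,\psi\in C_c^\infty(\Omega)$ with disjoint supports such that $(R_\mu\phi,\psi)<0$ for all large $\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
\step1 Let $\alpha\le1$. On $L^2(\R^d)$, the contraction $K_\epsilon=(I-\epsilon\Delta)^{-1}$ preserves positivity. The bounded operator $L_\epsilon=\epsilon^{-\alpha/2}(I-K_\epsilon)^{\alpha/2}$ has the symbol $(|\xi|^2/(1+\epsilon|\xi|^2))^{\alpha/2}$, which increases to $|\xi|^\alpha$ as $\epsilon\downarrow0$.

For $0<\sigma\le1$, the Taylor coefficients of $1-(1-s)^\sigma$ are nonnegative and sum to one. Using $\sigma=\alpha/2$ and $\sigma=\alpha$, we find bounded positivity preserving operators $B_1,B_2$ with
\[
L_\epsilon=\epsilon^{-\alpha/2}(I-B_1),\qquad L_\epsilon^2=\epsilon^{-\alpha}(I-B_2).
\]
Let $P$ be multiplication by $\one_\Omega$, let $Q=I-P$, and let $A_\epsilon=PL_\epsilon P$ act on $L^2(\Omega)$. Then
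\[
A_\epsilon^2=PL_\epsilon^2P-PL_\epsilon QL_\epsilon P=\epsilon^{-\alpha}\bigl(I-PB_2P-PB_1QB_1P\bigr).
\]
The exponential series shows that $e^{-tA_\epsilon^2}$ preserves positivity.

\step2 If closed nonnegative forms increase to a densely defined form, the associated operators converge in the strong resolvent sense. Bounded continuous functions of these operators then converge strongly \cite[Theorems S.14 and VIII.20]{RS}. The forms of $A_\epsilon$ increase to $\fa$, with domain $\Ht$. Hence $e^{-tA^2}$ preserves positivity, and so does $R_\mu=\int_0^\infty e^{-\mu t}e^{-tA^2}dt$. For general $V$, take $\mu=\|V\|_\infty$. Since $\mu\|R_\mu\|<1$, we have
\[
R_V=\sum_{n\ge0}\bigl(R_\mu(\mu-V)\bigr)^nR_\mu.
\]
This proves (a).

\step3 For any $\alpha$ and any $\phi,\psi\in C_c^\infty(\Omega)$ with disjoint supports, as $\mu\to\infty$,
\begin{equation}\label{offdiag}
-\mu^2(R_\mu\phi,\psi)=(\mu R_\mu A\phi,A\psi)\longrightarrow(A\phi,A\psi)=\int_{\R^d}\psi\,L^2\phi-\int_{\Omega^c}L\phi\,L\psi.
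\end{equation}
Let $\alpha>1$. Then $L^2=-\Delta(-\Delta)^{\alpha-1}$. Outside $\supp\phi$ we therefore have $L^2\phi=(\Delta k_{2\alpha-2})*\phi$, and $\Delta k_{2\alpha-2}(z)$ is a positive multiple of $|z|^{-d-2\alpha}$.

Choose $\phi,\psi\ge0$ with integral one and with disjoint supports in a ball of radius $\epsilon$ about a fixed point of $\Omega$. The first integral on the right of \eqref{offdiag} is at least $c\epsilon^{-d-2\alpha}$, while the second stays bounded as $\epsilon\to0$. For small $\epsilon$ the limit in \eqref{offdiag} is positive, which proves (b).
\end{proof}

The counterpart of diagonal dominance turns out to be the condition
\begin{equation}\tag{M}\label{M}
\alpha<1\qquad\text{and}\qquad I_\alpha^\Omega\le\kappa_{2\alpha}^\Omega\ \text{ in }\Omega.
\end{equation}

\begin{lemma}\label{lem:crit}
The following statements are equivalent:
\begin{itemize}
\item[(i)] condition \eqref{M} holds;
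\item[(ii)] the function $R_VV$ is at most $1$, for every $0\le V\in L^\infty(\Omega)$;
\item[(iii)] $\mu R_\mu1\le1$ along some sequence $\mu\to\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\kappa=\kappa_\alpha^\Omega$, extended by zero. It is smooth in $\Omega$ and, since $\Omega$ is Lipschitz, comparable to $\dist(\cdot,\partial\Omega)^{-\alpha}$. Thus $\kappa\in L^1(\Omega)$ if and only if $\alpha<1$. Clearly (ii) implies (iii).

\step1 Assume $\alpha<1$. We claim that
\begin{equation}\label{Lkappa}
\int_\Omega\kappa\,L\varphi=\int_\Omega(\kappa_{2\alpha}^\Omega-I_\alpha^\Omega)\,\varphi\qquad\text{for all }\varphi\in C_c^\infty(\Omega).
\end{equation}
The function $\chi=L\varphi$ is bounded and Lipschitz. The integral of $(\chi(x)-\chi(z))k_\alpha(x-z)$ over $\Omega\times\Omega$ converges absolutely, and it vanishes by antisymmetry. Since $\chi=-k_\alpha*\varphi$ in $\Omega^c$, we get
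\[
\int_\Omega L\chi=\int_\Omega\int_{\Omega^c}(\chi(x)-\chi(z))k_\alpha(x-z)\,dz\,dx=\int_\Omega\kappa\,L\varphi+\int_\Omega I_\alpha^\Omega\,\varphi.
\]
As $L\chi=(-\Delta)^\alpha\varphi$, the claim follows from \eqref{killing} with $\sigma=2\alpha$. Because $\kappa$ is integrable and smooth in $\Omega$, \eqref{Lkappa} says that $L\kappa=\kappa_{2\alpha}^\Omega-I_\alpha^\Omega$ pointwise in $\Omega$.

\step2 Assume (i), so that $L\kappa\ge0$ in $\Omega$. We have $\fa(\one_\Omega,\one_\Omega)=\int_\Omega\kappa<\infty$. Thus $\one_\Omega\in\Ht$, and
\begin{equation}\label{aone}
\fa(\one_\Omega,v)=\int_\Omega\kappa v\qquad\text{for all }v\in\Ht.
\end{equation}
This integral converges absolutely, since $\int_\Omega\kappa v^2\le\fa(v,v)$.

The truncation $\kappa_n=\min\{\kappa,n\}$ differs from $n\one_\Omega$ by a Lipschitz function with compact support in $\Omega$. Hence $\kappa_n\in\Ht$, the function $L\kappa_n$ is defined pointwise in $\Omega$, and $\fa(\kappa_n,v)=\int_\Omega v\,L\kappa_n$ for $v\in\Ht$. At points of $\Omega$ where $\kappa\le n$, we have $L\kappa_n\ge L\kappa\ge0$. At the other points $\kappa_n$ attains its maximum, so again $L\kappa_n\ge0$.

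Let $g\in L^2(\Omega)$ satisfy $Tg\ge0$. Then $\int_\Omega\kappa_nSg=\fa(\kappa_n,Tg)\ge0$. We let $n\to\infty$ and use $\int_\Omega\kappa\,Sg=\fa(\one_\Omega,Sg)=\int_\Omega g$, which follows from \eqref{aone}. This gives
\begin{equation}\label{mass}
Tg\ge0\quad\Longrightarrow\quad\int_\Omega g\ge0.
\end{equation}
Now let $0\le g\in L^2(\Omega)$ and $z=R_Vg$. By Lemma \ref{lem:pos}, $T(g-Vz)=z\ge0$. Hence \eqref{mass} yields $(R_VV,g)=\int_\Omega Vz\le\int_\Omega g$, which proves (ii).

\step3 Assume (iii), with no restriction on $\alpha$. Along the given sequence, $w_\mu=\mu R_\mu1$ tends to $1$ in $L^2(\Omega)$. It satisfies $A^2w_\mu=\mu(1-w_\mu)\ge0$, and so $Aw_\mu\ge0$ by (P1).

Let $0\le\varphi\in C_c^\infty(\Omega)$ be nonzero. Let $\eta\in C_c^\infty(\Omega)$ satisfy $0\le\eta\le1$ and $\eta=1$ on $\supp\varphi$. Since $(1-\eta)L\varphi\le0$, \eqref{killing} gives
\[
0\le(A^2w_\mu,\varphi)=(Aw_\mu,L\varphi)\le(Aw_\mu,\eta L\varphi)=\bigl(w_\mu,L(\eta L\varphi)\bigr)\longrightarrow\int_\Omega\kappa\,\eta\,L\varphi.
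\]
On $\Omega\setminus\supp\varphi$ we have $L\varphi\le-c<0$. Letting $\eta\uparrow1$, monotone convergence shows that $\kappa\in L^1(\Omega)$ and $\int_\Omega\kappa\,L\varphi\ge0$. Thus $\alpha<1$, and \eqref{Lkappa} gives (i).
\end{proof}

\begin{theorem}[The threshold]\label{thm:threshold}
Condition \eqref{M} holds if $\Omega$ is convex and $\alpha\le\frac23$. It fails on every bounded Lipschitz domain if $\alpha>\frac23$. In particular, on a bounded convex domain the semigroup $e^{-tA^2}$ is sub-Markovian if and only if $\alpha\le\frac23$.
\end{theorem}

\begin{proof}
For $\alpha<1$, the inequality $4\cos^2\frac{\pi\alpha}{2}\ge1$ is equivalent to $\alpha\le\frac23$. The first assertion therefore follows from Theorem \ref{thm:convex}.

Suppose that \eqref{M} holds on a bounded Lipschitz domain. By Rademacher's theorem, $\partial\Omega$ has a tangent plane at some point, which we take as the origin. The indicator functions of $\Omega_n=n\Omega$ converge a.e.\ to that of a half-space $H$. A small ball about a fixed point $x\in H$ lies in $\Omega_n$ for all large $n$.

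The two sides of the inequality in \eqref{M} scale alike, so $I_\alpha^{\Omega_n}(x)\le\kappa_{2\alpha}^{\Omega_n}(x)$. Fatou's lemma on the left and dominated convergence on the right give $I_\alpha^H(x)\le\kappa_{2\alpha}^H(x)$. By the equality case of Theorem \ref{thm:convex}, $\alpha\le\frac23$.

Finally, a positivity preserving semigroup $e^{-tA^2}$ is sub-Markovian exactly when $\mu R_\mu1\le1$ for all $\mu>0$. The last assertion thus follows from Lemmas \ref{lem:pos} and \ref{lem:crit}.
\end{proof}

We shall use these results through the domination principle and the complete maximum principle for $T$. Their derivation from resolvent bounds is classical, and we include it for completeness.

\begin{lemma}\label{lem:dom}
Assume either that $\alpha\le1$ and $c=0$, or that \eqref{M} holds and $c\ge0$ is a constant. If $v\in L^2(\Omega)$ and $Tv\le c$ a.e.\ on $\{v>0\}$, then $Tv\le c$ a.e.\ in $\Omega$.
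\end{lemma}

\begin{proof}
Let $E=\{v>0\}$, $V=n\one_E$ and $z_n=R_Vv^+$. By \eqref{resolvent} and Lemmas \ref{lem:pos} and \ref{lem:crit},
\[
Tv=R_Vv+R_V(V\,Tv)\le z_n+c\,R_VV\le z_n+c.
\]
Moreover,
\[
\|Az_n\|^2+n\|z_n\|_{L^2(E)}^2=(v^+,z_n)\le\|v\|\,\|z_n\|_{L^2(E)}.
\]
Thus $\|Az_n\|^2\le\|v\|^2/(4n)$, and $z_n\to0$ in $L^2(\Omega)$.
\end{proof}

\subsection{Monotonicity in the sparsity parameter}

\begin{theorem}[Monotonicity in $\beta$]\label{thm:beta}
Let $\Omega$ be a bounded Lipschitz domain.
\begin{itemize}
\item[(a)] Suppose that \eqref{M} holds, as it does when $\Omega$ is convex and $\alpha\le\frac23$. Then, for all data, all $\beta_1,\beta_2>0$ and all $\gamma_1,\gamma_2\ge0$, the adjoint states satisfy
\begin{equation}\label{lip}
\|p_{\beta_1,\gamma_1}-p_{\beta_2,\gamma_2}\|_\infty\le|\beta_1-\beta_2|+\max\{-a,b\}\,|\gamma_1-\gamma_2|.
\end{equation}
For $\gamma\ge0$ and $\beta_1<\beta_2$,
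\begin{equation}\label{mono}
u_{\beta_2,\gamma}^+\le u_{\beta_1,\gamma}^+\quad\text{and}\quad u_{\beta_2,\gamma}^-\le u_{\beta_1,\gamma}^-\quad\text{a.e. in }\Omega.
\end{equation}
In particular, $\{u_{\beta_2,\gamma}\ne0\}\subset\{u_{\beta_1,\gamma}\ne0\}$.
\item[(b)] Suppose that \eqref{M} fails, as it does when $\alpha>\frac23$. Then there is $\gamma_0=\gamma_0(\Omega,\alpha)>0$ with the following property. For all $0<\gamma<\gamma_0$ and all $\beta,f,a,b$, there are $y_d\in L^2(\Omega)$ and $x_0\in\Omega$ such that $u_{\beta,\gamma}$ vanishes near $x_0$, while $u_{\beta+\delta,\gamma}$ is positive near $x_0$ for every small $\delta>0$. All these controls are nonnegative.
\end{itemize}
\end{theorem}

\begin{proof}
\step1 Assume \eqref{M}, and let $c$ be the right side of \eqref{lip}. By Lemma \ref{lem:two}, $T(u_1-u_2)=q_2-q_1\le c$ a.e.\ on $\{u_1>u_2\}$. By Lemma \ref{lem:dom}, the same bound holds a.e.\ in $\Omega$. Exchanging the indices proves \eqref{lip}.

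\step2 Let $\gamma_1=\gamma_2=\gamma>0$ and $\beta_1<\beta_2$. Then \eqref{lip} gives $\pm q_2-\beta_2\le\pm q_1-\beta_1$, and \eqref{mono} follows from \eqref{Phi}.

For $\gamma=0$ we pass to the limit. Comparing the values of the cost functionals shows that $\|u_{\beta,\gamma}\|\le\|u_{\beta,0}\|$, and that every weak limit of $u_{\beta,\gamma}$ as $\gamma\downarrow0$ is optimal for $\gamma=0$. By uniqueness, $u_{\beta,\gamma}\to u_{\beta,0}$ weakly, and hence strongly, in $L^2(\Omega)$. Thus \eqref{mono} persists.

\step3 Suppose that \eqref{M} fails. By Lemma \ref{lem:crit}, for every sufficiently large $\mu$ the continuous function $\mu R_\mu1$ exceeds $1$ at some point $x_0\in\Omega$. Lemma \ref{lem:birth}(a) proves (b).
\end{proof}

\subsection{Monotonicity in the regularization parameter}

\begin{theorem}[Monotonicity in $\gamma$]\label{thm:gamma}
Let $\Omega$ be a bounded Lipschitz domain.
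\begin{itemize}
\item[(a)] Let $\alpha\le1$ and $0<\gamma_1<\gamma_2$, and suppose that $u_{\beta,\gamma_1}\ge0$. Then $u_{\beta,\gamma_2}\ge0$ and
\[
\{u_{\beta,\gamma_1}\ne0\}\subset\{u_{\beta,\gamma_2}\ne0\}.
\]
The sign hypothesis holds for all $\beta,\gamma_1>0$ if $f\le0$ and $y_d$ is a nonnegative constant.
\item[(b)] Let $\alpha>1$. Then there is $\gamma_0=\gamma_0(\Omega,\alpha)>0$ with the following property. For all $0<\gamma<\gamma_0$ and all $\beta,f,a,b$, there are $y_d\in L^2(\Omega)$ and $x_0\in\Omega$ such that $u_{\beta,\gamma}$ vanishes near $x_0$, while $u_{\beta,\gamma-\delta}$ is positive near $x_0$ for every small $\delta>0$. All these controls are nonnegative.
\end{itemize}
\end{theorem}

\begin{proof}
\step1 Write $u_i=u_{\beta,\gamma_i}$. Where $u_2>u_1\ge0$, we may use Lemma \ref{lem:two} with the indices exchanged and with $t>0$. It gives
\[
T(u_2-u_1)=q_1-q_2\le(\gamma_1-\gamma_2)t\le0\quad\text{a.e. on }\{u_2>u_1\}.
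\]
By Lemma \ref{lem:dom}, $q_1\le q_2$ in $\Omega$. Since $u_1\ge0$ means $q_1\ge-\beta$, we get $u_2\ge0$. The inclusion is $\{q_1>\beta\}\subset\{q_2>\beta\}$.

\step2 Let $f\le0$, let $y_d\ge0$ be constant, and let $\gamma>0$. By (P1), $g_n=n(1-n(n+A)^{-1}1)$ is nonnegative. Also $Sg_n=n(n+A)^{-1}1\to1$ in $L^2(\Omega)$. By \eqref{Phi} we can write $u=Vq$ with $0\le V\le1/\gamma$. Thus
\[
(I+TV)q=Sy_d-Tf=\lim_{n\to\infty}T(y_dg_n-f).
\]
By \eqref{resolvent}, the bounded operator $B:v\mapsto v-R_V(Vv)$ satisfies $B(I+TV)=I$ and $BT=R_V$. Hence $q=\lim_nR_V(y_dg_n-f)\ge0$, and $u\ge0$.

\step3 Let $\alpha>1$ and take $\phi,\psi$ from Lemma \ref{lem:pos}(b). For every large $\mu$ there is $x_0\in\supp\psi$ with $(R_\mu\phi)(x_0)<0$. Lemma \ref{lem:birth}(b) proves (b).
\end{proof}

\section{Finite element approximation and a posteriori error estimate}

Let $\Omega$ be a convex polytope, let $\alpha<1$, and let $f,y_d\in L^\infty(\Omega)$. Let $\mathcal T_h$ be a conforming shape regular simplicial mesh. For $d=1$, shape regularity means that neighboring elements have comparable lengths. Put
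\[
h_K=\diam K,\qquad h_{\min}=\min_{K\in\mathcal T_h}h_K,\qquad\ell_h=1+\log\frac{\diam\Omega}{h_{\min}}.
\]
Let $\mathbb V_h$ be the space of continuous piecewise linear functions that vanish on $\partial\Omega$.

As in \cite{WWZ}, we use the variational discretization of \cite{Hin}. A discrete solution is a triple $(y_h,p_h,u_h)\in\mathbb V_h\times\mathbb V_h\times U_{ad}$ such that
\begin{equation}\label{discrete}
\left\{\begin{aligned}
&\fa(y_h,v_h)=(f+u_h,v_h)&&\text{for all }v_h\in\mathbb V_h,\\
&\fa(p_h,v_h)=(y_h-y_d,v_h)&&\text{for all }v_h\in\mathbb V_h,\\
&-p_h(x)\in\partial j(u_h(x))&&\text{for a.e. }x\in\Omega.
\end{aligned}\right.
\end{equation}
For $\gamma=0$ the control $u_h$ need not be unique, and any solution may be used. Since $y_h$ and $p_h$ are Lipschitz and $\alpha<1$, the residuals
\[
r_y=f+u_h-Ly_h,\qquad r_p=y_h-y_d-Lp_h
\]
belong to $L^\infty(\Omega)$. They are orthogonal to $\mathbb V_h$. For $r\in L^\infty(\Omega)$ define
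\[
E_h(r)=\max_{K\in\mathcal T_h}h_K^\alpha\|r\|_{L^\infty(K)}.
\]
In this section, $C$ depends only on $\Omega$, $\alpha$ and the shape regularity. The next lemma follows the Green function approach to pointwise estimators; cf.\ \cite{Noc}.

\begin{lemma}\label{lem:res}
If $r\in L^\infty(\Omega)$ is orthogonal to $\mathbb V_h$, then $\|Sr\|_\infty\le C\ell_hE_h(r)$.
\end{lemma}

\begin{proof}
Fix $x\in\Omega$ and let $v=G_\Omega(x,\cdot)$. Since $\alpha<1$, the function $U(\cdot+\xi)-U$ is integrable. By (P2) and homogeneity,
\begin{equation}\label{shift}
\|v(\cdot+\xi)-v\|_{L^1(\R^d)}\le2\|U(\cdot+\xi)-U\|_{L^1(\R^d)}=C|\xi|^\alpha.
\end{equation}
For each node $z$, including those on the boundary, let $\phi_z$ be the hat function, $\Omega_z$ its support, and $h_z=\diam\Omega_z$. Set $D_z=\Omega_z$ for interior nodes and $D_z=B(z,h_z)\cap\Omega^c$ for boundary nodes. In both cases $|D_z|\ge h_z^d/C$.

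Let $v_z$ be the mean of $v$ over $D_z$. It is zero for boundary nodes, so $\sum_zv_z\phi_z\in\mathbb V_h$. By orthogonality,
\[
|Sr(x)|=\Bigl|\sum_z\int_{\Omega_z}r\,\phi_z\,(v-v_z)\Bigr|
\le CE_h(r)\sum_zh_z^{-d-\alpha}\int_{|\xi|\le2h_z}\|v(\cdot+\xi)-v\|_{L^1(\Omega_z)}\,d\xi.
\]
In each integral $h_{\min}+|\xi|\le3h_z$. The bounded overlap of the patches and \eqref{shift} now give
\[
|Sr(x)|\le CE_h(r)\int_{|\xi|\le2\diam\Omega}\frac{|\xi|^\alpha}{(h_{\min}+|\xi|)^{d+\alpha}}\,d\xi\le C\ell_hE_h(r).\qedhere
\]
\end{proof}

\begin{theorem}[Reliability]\label{thm:post}
Let $\Omega$ be a convex polytope, $\alpha\le\frac23$ and $f,y_d\in L^\infty(\Omega)$. For all $\beta>0$ and $\gamma\ge0$, every solution of \eqref{discrete} satisfies
\[
\|p-p_h\|_\infty\le\mathcal E:=C\ell_h\bigl(E_h(r_y)+E_h(r_p)\bigr),
\]
where $C$ depends only on $\Omega$, $\alpha$ and the shape regularity of $\mathcal T_h$. Moreover, for $0<\beta'\le\beta\le\beta''$,
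\[
\{|p_h|>\beta+\mathcal E\}\subset\{u_{\beta',\gamma}\ne0\},\qquad
\{u_{\beta'',\gamma}\ne0\}\subset\{|p_h|\ge\beta-\mathcal E\}.
\]
\end{theorem}

\begin{proof}
We have $y_h=S(f+u_h-r_y)$ and $p_h=S(y_h-y_d-r_p)$. Hence
\[
p-p_h=T(u-u_h)+e,\qquad e=S(Sr_y)+Sr_p.
\]
On $\{u>u_h\}$, the monotonicity of $\partial j$ gives $p\le p_h$, so that $T(u-u_h)\le\|e\|_\infty$ there. By Theorem \ref{thm:threshold} and Lemma \ref{lem:dom}, this bound holds a.e.\ in $\Omega$. The same argument applies to $u_h-u$. Therefore
\[
\|p-p_h\|_\infty\le2\|e\|_\infty.
\]
Lemma \ref{lem:res} and the boundedness of $S$ on $L^\infty(\Omega)$ give the estimate. By \eqref{opt}, $\{|p|>\beta\}\subset\{u\ne0\}\subset\{|p|\ge\beta\}$. The inclusions follow from this, the estimate and \eqref{mono}.
\end{proof}

\begin{remark}
Theorem \ref{thm:post} is an upper bound only. We do not address the efficiency of $\mathcal E$ or the convergence of an adaptive loop driven by it.
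\end{remark}

\section{Examples}

The following two examples are treated analytically.

\begin{example}
Take $\Omega=(-1,1)^2$, $f=-6$, $y_d=1$ and $b=-a=0.3$, as in \cite[Example 6.2]{WWZ}. For $\alpha=0.5$, Theorems \ref{thm:beta}(a) and \ref{thm:gamma}(a) both apply. The exact optimal controls are nonnegative, and
\[
\{u_{\beta_2,\gamma_1}\ne0\}\subset\{u_{\beta_1,\gamma_2}\ne0\}\qquad\text{whenever }0<\beta_1\le\beta_2,\quad0<\gamma_1\le\gamma_2.
\]
Thus the gain in sparsity observed there is, for the exact controls, an inclusion of supports. For $\alpha=1.5$ we make no claim about this particular target. However, parts (b) of the two theorems show that on the same square, with the same $f,a,b$, each kind of monotonicity fails for some target when $\gamma$ is small.
\end{example}

\begin{example}\label{ex:shell}
Let $d\ge2$, $0<\alpha<1$ and $\Omega=\{1<|x|<\varrho\}$. Consider a point with $|x|=s$, where $2\le s\le\varrho/2$. For $|z|<1$, the integral $\int_\Omega k_\alpha(z-w)\,dw$ is bounded below independently of $\varrho$. Hence, with constants depending only on $d$ and $\alpha$,
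\[
I_\alpha^\Omega(x)\ge c\,s^{-d-\alpha},\qquad\kappa_{2\alpha}^\Omega(x)\le C\bigl(s^{-d-2\alpha}+\varrho^{-2\alpha}\bigr).
\]
Choosing first $s$ and then $\varrho$ large, we see that \eqref{M} fails. By Theorem \ref{thm:beta}(b), for every order $\alpha$, however small, there is a smooth nonconvex domain on which the supports need not be nested in $\beta$.
\end{example}

\section{Conclusion}

On a bounded convex domain, the supports of the optimal controls of \eqref{object}--\eqref{state} shrink with increasing $\beta$, for all data and all $\gamma\ge0$, exactly when $\alpha\le\frac23$. On a general bounded Lipschitz domain this property is equivalent to the explicit condition \eqref{M}. For nonnegative controls, the corresponding threshold for decreasing $\gamma>0$ is $\alpha=1$, on every bounded Lipschitz domain. Both thresholds come from maximum principles for the square of the state operator. On convex polytopes with $\alpha\le\frac23$ and bounded data, the same principles give an a posteriori bound for the adjoint state that is uniform in both weights.

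\begin{thebibliography}{99}

\bibitem{AJS} N. Abatangelo, S. Jarohs and A. Salda\~na, On the maximum principle for higher-order fractional Laplacians. arXiv:1607.00929.

\bibitem{AORS} A. Allendes, E. Ot\'arola, R. Rankin and A. J. Salgado, Maximum-norm a posteriori error estimates for an optimal control problem. arXiv:1711.06707.

\bibitem{BFOQ} F. Bersetche, F. Fuica, E. Ot\'arola and D. Quero, Fractional, semilinear, and sparse optimal control: a priori error bounds. arXiv:2312.08335.

\bibitem{Bog} K. Bogdan, T. Byczkowski, T. Kulczycki, M. Ryznar, R. Song and Z. Vondra\v{c}ek, \emph{Potential Analysis of Stable Processes and its Extensions}. Lecture Notes in Math. 1980, Springer (2009).

\bibitem{CHW} E. Casas, R. Herzog and G. Wachsmuth, Optimality conditions and error analysis of semilinear elliptic control problems with $L^1$ cost functional. \emph{SIAM J. Optim.} 22 (2012) 795--820.

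\bibitem{Duan} J. Duan, C. Soussen, D. Brie, J. Idier and Y.-P. Wang, A sufficient condition on monotonic increase of the number of nonzero entry in the optimizer of $\ell_1$ norm penalized least-square problem. arXiv:1104.3792.

\bibitem{EHJT} B. Efron, T. Hastie, I. Johnstone and R. Tibshirani, Least angle regression. \emph{Ann. Statist.} 32 (2004) 407--499.

\bibitem{FMP} M. Faustmann, J. M. Melenk and D. Praetorius, Quasi-optimal convergence rate for an adaptive method for the integral fractional Laplacian. \emph{Math. Comp.} 90 (2021) 1557--1587.

\bibitem{GKVW} F. Gaspoz, C. Kreuzer, A. Veeser and W. Wollner, A posteriori error analysis for optimization with PDE constraints. arXiv:2503.13170.

\bibitem{Hin} M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case. \emph{Comput. Optim. Appl.} 30 (2005) 45--61.

\bibitem{Lan} N. S. Landkof, \emph{Foundations of Modern Potential Theory}. Springer (1972).

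\bibitem{LW} J. Li and S. Wu, Almost $L^\infty$-stability of the Ritz projection for the integral fractional Laplacian with $0<s\le\frac12$. arXiv:2610.11795.

\bibitem{Noc} R. H. Nochetto, Pointwise a posteriori error estimates for elliptic problems on highly graded meshes. \emph{Math. Comp.} 64 (1995) 1--22.

\bibitem{RS} M. Reed and B. Simon, \emph{Methods of Modern Mathematical Physics I: Functional Analysis}, revised edition. Academic Press (1980).

\bibitem{Sta} G. Stadler, Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. \emph{Comput. Optim. Appl.} 44 (2009) 159--181.

\bibitem{Stein} C. Stein, \emph{Approximate Computation of Expectations}. IMS Lecture Notes--Monograph Series 7 (1986).

\bibitem{Strong} R. Tibshirani, J. Bien, J. Friedman, T. Hastie, N. Simon, J. Taylor and R. J. Tibshirani, Strong rules for discarding predictors in lasso-type problems. arXiv:1011.2234.

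\bibitem{TT} R. J. Tibshirani and J. Taylor, The solution path of the generalized lasso. \emph{Ann. Statist.} 39 (2011) 1335--1371.

\bibitem{WW} G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional. \emph{ESAIM Control Optim. Calc. Var.} 17 (2011) 858--886.

\bibitem{WWZ} F. Wang, Q. Wang and Z. Zhou, Adaptive finite element approximation of sparse optimal control with integral fractional Laplacian. arXiv:2309.08130.

\end{thebibliography}
\end{document}
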